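\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Minimax Peer Instruments for Spillover Effects\\ on Arbitrary Overlapping Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

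\begin{document}
\maketitle

\begin{abstract}
This study asks how precisely spillover effects can be estimated from a randomized experiment when the network is endogenous, peer groups overlap without restriction, and outcomes are arbitrary bounded functions of the peers' treatments.
Let each of the $n$ focal units divide a unit weight among its peers, and let $L$ be the smallest possible sum of squares of the total weights that the peers receive.
We prove that the peers in any network can be ranked so that the treated share of each unit's last-ranked peers is an instrument that estimates a local average treatment effect with mean squared error $O((L+n)/n^2)$ and sub-Gaussian tails.
Conversely, no weighting of the peers, design and estimator has a worst-case error of smaller order than $L/n^2$.
In particular, if each unit can be matched with a different peer, there are finite-sample confidence intervals of length $O(n^{-1/2})$, however many other links, hubs and cliques the network contains.
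\end{abstract}

\section{Introduction}

Field experiments on social networks are a leading source of evidence on treatment spillovers (e.g., \citealp{cai2015,paluck2016}).
The experimenter decides who is treated but not who is linked to whom.
\citet{hoshino2023} shows that endogenous links bias a regression on the number of treated peers, and that the treatment of a single peer is an instrumental variable (IV) with a local average treatment effect (LATE) interpretation.
That analysis requires that no two focal units have a peer in common.

For example, in the school data of \citet{paluck2016}, this requirement leaves 562 of 6,603 students.
The difficulty is a real one.
Students form cliques and some are named by many others, so one assignment can move many outcomes at once.
When responses are heterogeneous and nonlinear, it is not clear which peers should serve as instruments, or whether any choice gives a reliable estimate.

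One way to handle overlap is to limit the size of neighborhoods or the dependence they create \citep{aronow2017,leung2020,leung2022,savje2021,gao2025,kar2026}.
The resulting guarantees deteriorate as links are added.
Dense networks can be accommodated when outcomes are smooth in the share of treated peers and the network has a graphon structure \citep{li2022,park2026}, but the root-$n$ results there concern the direct effect.
\citet{kandiros2026} and \citet{karwa2026} bound the minimax risk for contrasts of potential outcomes that are fixed in advance.
In linear shift-share models, precision depends on the Herfindahl index of the exposure weights \citep{adao2019,bhj2022}, and \citet{bhm2026} optimize the design and the instrument under a linear exposure model.
To our knowledge, no existing result delivers root-$n$ inference on a spillover effect, for general outcomes, under a network condition that survives the addition of links.

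The purpose of this study is to find the best attainable precision on every network.
The answer is $L/n^2$, the smallest Herfindahl index over all ways in which the focal units can spread their weight over their peers.
This holds up to universal constants whenever there are no more peers than focal units, which includes the usual case of a single population.
Adding links never increases $L$.
In particular, the disjointness of peer groups can be replaced by the marriage condition of \citet{hall1935}.
As in any IV analysis, the estimand depends on the instrument, and, in the spirit of \citet{crump2009}, we choose it for precision.
It always gives equal weight to all focal units, and in a linear model with arbitrarily heterogeneous slopes it is exactly the average slope.

The proof combines two known devices.
Averaging over peers works when degrees are comparable, through the H\"older inequality of \citet{finner1992} (see also \citealp{gavinsky2015}).
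Conditioning on earlier assignments works when there is a natural order, as in time series experiments \citep{bojinov2019}.
The new step is to show that every network has an order under which the two can be used together at almost no cost.
Its construction draws on load balancing \citep{fujishige1980,hajek1990}, matrix scaling \citep{sinkhorn1967} and iterated rounding \citep{beck1981,singh2015}.

The rest of the paper proceeds as follows.
Section \ref{sec:toy} studies a toy network on which both the single-peer IV and the all-peers IV converge slowly, whereas an intermediate choice attains the parametric rate.
Section \ref{sec:gen} treats general networks.
It introduces ordered instruments, proves that a good one always exists, and gives the matching lower bound.
Section \ref{sec:inf} presents confidence intervals, including some for dependent assignments, and Section \ref{sec:ill} illustrates the results on several types of networks.
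All proofs are in the appendix.

\section{A group-interaction model with celebrities}\label{sec:toy}

There are $n=k^2$ focal units, divided into $k$ groups of size $k$.
Each group has $k$ local peers of its own, and there are also $k$ celebrities.
A focal unit is linked to the local peers of its group and to all celebrities.
Local peers and celebrities are not focal units, and their treatments $D_j$ are independent fair coin flips.
The outcome $Y_i\in[0,1]$ is an unknown function of the treatments of the $2k$ peers of $i$.

For each $i$, the researcher selects a set $S_i$ of its peers and uses their treated share as the IV:
\[
Z_i\coloneqq 4\Big(\frac{1}{|S_i|}\sum_{j\in S_i}D_j-\frac12\Big),\qquad
\hat\theta\coloneqq\frac1n\sum_i Z_i\Big(Y_i-\frac12\Big).
\]
The mean of $\hat\theta$ is the average effect of treating one member of $S_i$.

\begin{proposition}\label{prop:toy}
\begin{enumerate}
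\item[(i)] Let every $S_i$ be a single peer, chosen in any way. There are outcomes such that no unit is affected by its selected peer, yet $\bbE[\hat\theta^2]\ge 1/(2\sqrt n)$.
\item[(ii)] Let $S_i$ consist of all peers of $i$. There are outcomes with no spillovers at all such that $\bbE[\hat\theta^2]\ge 1/(4\sqrt n)$.
\item[(iii)] Let $S_i$ consist of the local peers of $i$, and let $\theta$ be the conditional mean of $\hat\theta$ given the celebrities' treatments. Then $\bbE[(\hat\theta-\theta)^2]\le 1/n$ for all outcomes.
\end{enumerate}
\end{proposition}

In (i), the failure can occur even when all focal units have different instruments, because each instrument also moves the outcomes of the rest of its group.
In (ii), half of the total weight falls on only $k$ coin flips.
The choice in (iii) averages over peers that are equally popular and holds the more popular ones fixed.
For $n=10{,}000$, the worst-case root mean squared errors are at least $0.07$, at least $0.05$, and at most $0.01$, respectively.

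A real network has no such division into local peers and celebrities.
Popularity varies over many scales, and a peer who is dispensable for one unit may be the only peer of another.
We show next that a suitable division exists nevertheless.

\section{Peer instruments on a general network}\label{sec:gen}

Let $\cI$ be the set of $n$ focal units and $\cJ$ the set of $N$ peers.
The two sets may intersect or coincide.
We write $\iota=1$ if they intersect and $\iota=0$ otherwise.
Each $i\in\cI$ has a known, nonempty set of peers $\cP_i\subseteq\cJ\setminus\{i\}$, which does not respond to the treatments.
Let $n_i\coloneqq|\cP_i|$ and $\cP_i^+\coloneqq(\cP_i\cup\{i\})\cap\cJ$.

Throughout, we condition on the network, the potential outcomes and the treatments of units outside $\cJ$.
Thus, links and potential outcomes may depend on each other, and across units, in any way.
The remaining randomness is $D=(D_j)_{j\in\cJ}$.

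\begin{assumption}\label{as:out}
$Y_i=y_i(D)$, where $y_i:\{0,1\}^{\cJ}\to[0,1]$ depends only on the coordinates in $\cP_i^+$.
\end{assumption}

\begin{assumption}\label{as:rct}
The $D_j$ are independent, with $\Pr(D_j=1)=p\in(0,1)$. We write $q\coloneqq1-p$.
\end{assumption}

Let $\partial_jy_i(d)$ be the change in $y_i(d)$ when $d_j$ is switched from 0 to 1 and the other coordinates are held fixed.
Let $\cW$ be the set of matrices $w=(w_{ij})$ whose $i$th row is a probability vector supported on $\cP_i$.
For $w\in\cW$ and sets $Q=(Q_i)$ with $\{j:w_{ij}>0\}\subseteq Q_i\subseteq\cJ$, define
\begin{equation}\label{eq:target}
\theta(w,Q)\coloneqq\frac1n\sum_{i\in\cI}\sum_{j\in\cP_i}w_{ij}\,\bbE^*\big[\partial_jy_i(D^*_{Q_i},D_{-Q_i})\big],
\end{equation}
where $\bbE^*$ averages over a fresh vector $D^*$ of independent Bernoulli($p$) draws.
This is the average effect of treating one peer, when the treatments in $Q_i$ are redrawn and the others keep their realized values.
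The choice $Q_i=\cJ$ gives a design-averaged effect.
Holding treatments fixed follows the assignment-conditional effects of \citet{savje2021}.

\begin{remark}[LATE interpretation]\label{rem:late}
In the model of \citet{hoshino2023}, $Y_i=Y_i(D_i,R_i)$ and $R_i=\sum_{j\in\cP_i}A_{ij}D_j$, where $A_{ij}$ indicates an effective link.
Each $\partial_jy_i$ then has the form $A_{ij}\{Y_i(d,r+1)-Y_i(d,r)\}$.
Dividing \eqref{eq:target} by the first stage $\theta_R\coloneqq n^{-1}\sum_{i,j}w_{ij}A_{ij}$ gives a convex average of these increments over effective links, as in \citet{angrist1995}.
Suppose that all links are effective, so that $\theta_R=1$.
Then the mean of $\theta(w,Q)$ is the same for all $(w,Q)$, and it is Hoshino's two-stage least squares estimand for the regressor $R_i$.
If, in addition, $Y_i=\alpha_i+\delta_iD_i+\beta_iR_i$, then $\theta(w,Q)=n^{-1}\sum_i\beta_i$ exactly.
\end{remark}

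\begin{remark}[Why some treatments must be held fixed]
Give each unit one private peer and one peer common to everybody.
The outcomes $Y_i=0$ and $Y_i=\mathbf 1\{R_i=0\}$ produce the same data whenever the common peer is treated, but their design-averaged effects are $0$ and $-q$.
Hence, the design-averaged effect cannot be estimated consistently on this network.
\end{remark}

The \emph{load} of peer $j$ is $\ell_j(w)\coloneqq\sum_iw_{ij}$.
The quantity that governs our results is
\[
L\coloneqq\min_{w\in\cW}\sum_{j\in\cJ}\ell_j(w)^2 .
\]
It is the value of a convex quadratic program, and it can only decrease when links are added.
Since the loads sum to $n$, we have $n^2/N\le L\le n^2$.

\subsection{Ordered instruments}

An \emph{ordered instrument} consists of a numbering $\cJ=\{1,\dots,N\}$, common to all focal units, and a cutoff $t_i\in\cP_i$ for each $i$.
Both are chosen from the network alone.
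Unit $i$ uses all of its peers from the cutoff onward:
\[
S_i\coloneqq\{j\in\cP_i:j\ge t_i\},\qquad k_i\coloneqq|S_i|,\qquad Z_i\coloneqq\frac{1}{k_i}\sum_{j\in S_i}\frac{D_j-p}{pq}.
\]
This is a recentered IV in the sense of \citet{bh2023}.
Its estimand $\theta$ is \eqref{eq:target} with $w_{ij}=\mathbf 1\{j\in S_i\}/k_i$ and $Q_i=\{t_i,\dots,N\}$, and the estimator is
\[
\hat\theta\coloneqq\frac1n\sum_{i\in\cI}Z_i\Big(Y_i-\frac12\Big).
\]
With $\ell_j$ denoting the loads of these weights, let
\[
c_i\coloneqq\iota+\max\{\ell_j:j\in\cP_i^+,\ j\ge t_i\},\qquad \Lambda\coloneqq\sum_{i\in\cI}c_i .
\]
The loads of the peers before the cutoff do not enter $c_i$, however large they are.

\begin{theorem}\label{thm:ord}
Under Assumptions \ref{as:out} and \ref{as:rct}, every ordered instrument satisfies
\[
\text{(i)}\;\; \bbE[(\hat\theta-\theta)^2]\le\frac{\Lambda}{4pq\,n^2},
\qquad
\text{(ii)}\;\; \Pr(|\hat\theta-\theta|\ge x)\le2\exp\Big(-\frac{4p^2q^2n^2x^2}{\Lambda}\Big)\quad\text{for all }x>0.
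\]
\end{theorem}

The theorem is useful only if $\Lambda$ can be made small, and this requires the weights to be balanced and ordered at the same time.
Neither property suffices alone.
In Section \ref{sec:toy}, giving every unit a different local peer balances the loads, and using all peers is an ordered instrument, yet both choices fail.
Our main result is that the two requirements are compatible on every network.

\begin{theorem}\label{thm:exist}
Every network has an ordered instrument with $\Lambda\le L+(1+\iota)n$.
\end{theorem}

The proof is constructive.
For a small $\delta>0$, first minimize
\begin{equation}\label{eq:logit}
\frac12\sum_j\ell_j(w)^2+\delta\sum_{i,j}w_{ij}\log w_{ij}\qquad\text{over }w\in\cW,
\end{equation}
and number the peers from the highest load to the lowest.
The solution is a logit choice rule with the load as the price, so all units agree that later peers deserve more weight.
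Each row of $w$ is therefore a lottery over cutoffs.
We then round the lotteries to single cutoffs without raising any load by more than one.

\begin{corollary}[Marriage condition]\label{cor:hall}
Suppose that, for an integer $m\ge1$, every $B\subseteq\cI$ satisfies $|\bigcup_{i\in B}\cP_i|\ge|B|/m$.
Then, under Assumptions \ref{as:out} and \ref{as:rct}, some ordered instrument has $\Lambda\le(m+2)n$ and
\[
\bbE[(\hat\theta-\theta)^2]\le\frac{m+2}{4pq\,n}.
\]
\end{corollary}

Disjoint peer groups satisfy the condition with $m=1$.
So does every network obtained from them by adding links.

\subsection{Optimality}

We now show that $L$ is not an artifact of the method.
A \emph{design} is any distribution of $D$ that does not depend on the potential outcomes, although it may depend on the network.
An \emph{estimator} is any function of the network, $D$ and the observed outcomes.
We let the researcher choose the estimand as well, and define
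\[
\mathcal R^*\coloneqq\inf_{(w,Q)}\ \inf_{\text{design}}\ \inf_{\tilde\theta}\ \sup_{(y_i)}\ \bbE\big[(\tilde\theta-\theta(w,Q))^2\big].
\]
Here, \eqref{eq:target} is evaluated at $p=1/2$, and the supremum is over all outcomes satisfying Assumption \ref{as:out}.

\begin{theorem}\label{thm:minimax}
On every network,
\[
\frac{L}{4\pi n^2}\le\mathcal R^*\le\frac{L+2n}{n^2}.
\]
The upper bound is achieved by fair coin flips and an ordered instrument.
If $N\le n$, and in particular if $\cI=\cJ$, it is at most $3L/n^2$.
\end{theorem}

The lower bound holds for every single-peer effect and for the design-averaged effect of all peers.
Its proof uses outcomes that need not be anonymous.
The next result shows that $L$ also marks the boundary of consistent estimation in the most restrictive model of Remark \ref{rem:late}, where the choice of estimand is irrelevant.

\begin{theorem}\label{thm:cons}
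Consider the linear model $y_i(d)=\alpha_i+\beta_i\sum_{j\in\cP_i}d_j$ with outcomes in $[0,1]$.
Let $\bar\beta\coloneqq n^{-1}\sum_i\beta_i$ and $e\coloneqq L/n^2$.
For every design and estimator,
\[
\sup_{(\alpha_i,\beta_i)}\Pr\big(|\tilde\theta-\bar\beta|\ge e/2\big)\ge2^{-1-1/e}.
\]
Hence, along any sequence of networks with $n\to\infty$, $\bar\beta$ can be estimated uniformly consistently if and only if $L/n^2\to0$.
\end{theorem}

\begin{remark}[Limits of the results]
When $L$ is much smaller than $n$, which requires many more peers than focal units, the two sides of Theorem \ref{thm:minimax} do not match.
Under anonymity or smoothness, faster rates may be possible on particular networks.
Finally, the effect of one peer among many is necessarily small when outcomes are bounded: unit $i$ contributes at most $(4pqk_i)^{-1/2}$ in absolute value to $n\theta$.
A root-$n$ interval is therefore informative when the $k_i$ are small relative to $n$.
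\end{remark}

\section{Statistical inference}\label{sec:inf}

The constant $\Lambda$ can be computed before the experiment is run.
The intervals in Sections \ref{sec:ci} and \ref{sec:dep} are valid for every ordered instrument, so solving \eqref{eq:logit} inexactly affects only their length.

\subsection{Finite-sample confidence intervals}\label{sec:ci}

By Theorem \ref{thm:ord}(ii), the interval
\begin{equation}\label{eq:ci}
\hat\theta\pm h(\alpha),\qquad h(\alpha)\coloneqq\frac{\sqrt{\Lambda\log(2/\alpha)}}{2pq\,n},
\end{equation}
covers $\theta$ with probability at least $1-\alpha$.

Suppose that the effective links are unknown but $R_i$ is observed.
Let $\bar n\coloneqq\max_in_i$ and $\hat\theta_R\coloneqq n^{-1}\sum_iZ_i(R_i-\bar n/2)$.
Applying \eqref{eq:ci} to both $Y_i$ and $R_i/\bar n$ shows that, if $\theta_R>0$, the set
\[
\big\{b:|\hat\theta-b\,\hat\theta_R|\le(1+\bar n|b|)\,h(\alpha/2)\big\}
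\]
covers the LATE $\theta/\theta_R$ with probability at least $1-\alpha$.
This remains true when the first stage is weak.

The interval \eqref{eq:ci} is calibrated to the worst case.
It can be made to adapt to the residual variation by a device from the literature on betting intervals (e.g., \citealp{waudby2024}).
Let $\mu_i\in[0,1]$ be predictions of the outcomes that do not depend on $D$, and put
\[
X_i\coloneqq Z_i(Y_i-\mu_i),\qquad\hat\theta_\mu\coloneqq\frac1n\sum_iX_i,\qquad\hat V\coloneqq\sum_ic_ik_iX_i^2 .
\]

\begin{proposition}\label{prop:adapt}
Under Assumptions \ref{as:out} and \ref{as:rct}, $\bbE[(\hat\theta_\mu-\theta)^2]\le\bbE[\hat V]/n^2$.
Moreover, fix $\lambda>0$ such that $\gamma\coloneqq\lambda\max_ic_ik_i/\min(p,q)<1$.
Then, with probability at least $1-\alpha$,
\[
|\hat\theta_\mu-\theta|\le\frac1n\Big\{\frac{\lambda\hat V}{2(1-\gamma)}+\frac{\log(2/\alpha)}{\lambda}\Big\}.
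\]
\end{proposition}

\subsection{Dependent assignments}\label{sec:dep}

Exponential tails allow us to leave the Bernoulli design.

\begin{proposition}\label{prop:dep}
Suppose that Assumption \ref{as:out} holds and that no assignment is more than $\exp(\rho)$ times as likely under the actual design as under Assumption \ref{as:rct}.
Then \eqref{eq:ci} covers $\theta$ with probability at least $1-\alpha$ once $\log(2/\alpha)$ is replaced by $\log(2/\alpha)+\rho$.
For complete randomization of exactly $pN$ peers, one may take $\rho=\log(N+1)$.
\end{proposition}

Rerandomization with acceptance probability $a$ adds $\log(1/a)$ to $\rho$.
Under stratification, the values of $\rho$ add up across strata, so the bound is useful only when the strata are few.

\subsection{A single peer under an arbitrary design}

For other designs, we can return to the single-peer IV, provided that the peer is chosen by a common ranking.
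Let $t_i$ be the last element of $\cP_i^+$, and omit the units for which this is $i$ itself.
For any known design, define
\[
p_j\coloneqq\Pr(D_j=1\mid D_1,\dots,D_{j-1}),\qquad v_i\coloneqq p_{t_i}(1-p_{t_i}),\qquad m_j\coloneqq|\{i:t_i=j\}|.
\]

\begin{proposition}\label{prop:seq}
Under Assumption \ref{as:out} and any design, with probability at least $1-\alpha$,
\[
\Big|\sum_i(D_{t_i}-p_{t_i})\Big(Y_i-\frac12\Big)-\sum_iv_i\,\partial_{t_i}y_i(D)\Big|\le\sqrt{\frac{\log(2/\alpha)}{8}\sum_jm_j^2}.
\]
\end{proposition}

Dividing by $\sum_iv_i$ gives an interval for a convex average of realized spillover effects.
Only one name per respondent is needed, such as the friend who appears last on a roster.
The price is that $\sum_jm_j^2$ can be much larger than $L$.
In Section \ref{sec:toy}, it is at least $n^{3/2}$.

\section{Illustration}\label{sec:ill}

We close with three types of networks for which the bounds can be evaluated by hand.

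\paragraph{Comparable degrees}
Suppose that every focal unit has at least $d$ peers and every peer is named by at most $d'$ units.
Taking $S_i=\cP_i$ gives $\Lambda\le n(d'/d+\iota)$, and no peer's treatment is held fixed.
In this case, Theorem \ref{thm:ord} is a direct application of Finner's inequality.

\paragraph{Nested peer groups}
Let $\cI$ and $\cJ$ be disjoint, and let the $i$th focal unit have peers $\{1,\dots,i\}$.
Peer 1 can affect everybody, so every pair of outcomes may be dependent.
Nevertheless, the cutoffs $t_i=i$ give $\Lambda=n$, the same value as for isolated pairs.

\paragraph{One chance acquaintance}
Suppose that each focal unit meets one peer by chance, and that any two units meet the same peer with probability at most $C/n$.
All other links may be formed in any way, for example through homophily or friends of friends as in \citet{jackson2007}.
Placing all weight on the chance links gives $\bbE[L]\le(1+C)n$.
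By Theorem \ref{thm:exist}, the interval \eqref{eq:ci} then has expected length $O(n^{-1/2})$.
The researcher does not need to know which links were formed by chance, and the endogenous part of the network is unrestricted.

\appendix

\section{Proofs}

We write $\xi_j\coloneqq(D_j-p)/(pq)$, $\epsilon_j\coloneqq2D_j-1$ and $\cF_j\coloneqq\sigma(D_1,\dots,D_j)$, with $\cF_0$ trivial.
Under Assumption \ref{as:rct}, any function $f$ of $D$ satisfies
\begin{equation}\label{eq:ibp}
\bbE[\xi_jf(D)\mid D_{-j}]=\partial_jf(D).
\end{equation}

\subsection{Proofs of results in Section \ref{sec:toy}}

\noindent\textbf{Proof of Proposition \ref{prop:toy}}

(i) Let $\chi_g$ be the product of the $\epsilon_l$ over the local peers of group $g$.
If unit $i$ of group $g$ selects a local peer $j$, put $Y_i=(1+\epsilon_j\chi_g)/2$.
This does not depend on $D_j$, and $Z_i(Y_i-1/2)=\chi_g$.
If $i$ selects a celebrity $j$, put $Y_i=1$, so that $Z_i(Y_i-1/2)=\epsilon_j$.
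Then $n\hat\theta$ is a linear combination of $2k$ orthonormal variables whose coefficients sum to $n$.
Its second moment is at least $n^2/(2k)$.

(ii) Put $Y_i=1$ for all $i$.
Then $n\hat\theta$ is a linear combination of the $\epsilon_j$ in which each of the $k$ celebrities has coefficient $n/(2k)$.
Its second moment is at least $n^2/(4k)$.

(iii) Given the celebrities' treatments, the $k$ group totals of $Z_i(Y_i-1/2)$ are independent.
Within a group, $Z_i$ is common and $\bbE[Z_i^2]=4/k$, so each total has second moment at most $(4/k)(k/2)^2=k$.
The conditional variance of $n\hat\theta$ is thus at most $k^2=n$.
\qed

\subsection{Proofs of results in Section \ref{sec:gen}}

Part (b) of the following lemma is a sequential version of Finner's inequality.

\begin{lemma}\label{lem:holder}
Let $D_1,\dots,D_N$ be independent.
For each $i$, let $\cA_i\subseteq\{t_i,\dots,N\}$ and $a_i>0$, and suppose that
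\begin{equation}\label{eq:pack}
\sum_{i:\,j\in\cA_i}a_i\le1\qquad\text{for all }j.
\end{equation}
Let $W_i$ and $H_i$ be functions of $D$ that do not depend on any $D_j$ with $j\ge t_i$ and $j\notin\cA_i$.
\begin{enumerate}
\item[(a)] If $\bbE[W_i\mid\cF_{t_i-1}]=0$ for all $i$, then $\bbE[(\sum_iW_i)^2]\le\sum_i\bbE[W_i^2]/a_i$.
\item[(b)] If $H_i\ge0$ and $\bbE[H_i\mid\cF_{t_i-1}]\le1$ for all $i$, then $\bbE[\prod_iH_i^{a_i}]\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Delta_{ij}\coloneqq\bbE[W_i\mid\cF_j]-\bbE[W_i\mid\cF_{j-1}]$.
For $j<t_i$, both terms are zero.
For $j\ge t_i$ with $j\notin\cA_i$, they coincide by independence.
Hence $W_i=\sum_{j\in\cA_i}\Delta_{ij}$.
Orthogonality of martingale differences, the Cauchy--Schwarz inequality and \eqref{eq:pack} give
\[
\bbE\Big[\Big(\sum_iW_i\Big)^2\Big]=\sum_j\bbE\Big[\Big(\sum_{i:\,j\in\cA_i}\Delta_{ij}\Big)^2\Big]\le\sum_j\sum_{i:\,j\in\cA_i}\frac{\bbE[\Delta_{ij}^2]}{a_i}=\sum_i\frac{\bbE[W_i^2]}{a_i}.
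\]

(b) Let $M_j\coloneqq\prod_{i:\,t_i\le j}\bbE[H_i\mid\cF_j]^{a_i}$, so that $M_0=1$ and $M_N=\prod_iH_i^{a_i}$.
The factors of $M_j$ with $j\notin\cA_i$ equal $\bbE[H_i\mid\cF_{j-1}]^{a_i}$.
The exponents of the remaining factors sum to at most one, so the conditional H\"older inequality gives
\[
\bbE[M_j\mid\cF_{j-1}]\le\prod_{i:\,t_i\le j}\bbE[H_i\mid\cF_{j-1}]^{a_i}\le M_{j-1}.
\]
The last step holds because the factors with $t_i=j$ are at most one.
Hence $\bbE[M_N]\le1$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:ord}}

Put $\cA_i\coloneqq\{j\in\cP_i^+:j\ge t_i\}$ and $a_i\coloneqq1/(k_ic_i)$.
We first verify \eqref{eq:pack}.
If $j\in\cA_i$, then $c_i\ge\ell_j+\iota$.
Hence, the units $i$ with $j\in S_i$ contribute at most $\ell_j/(\ell_j+\iota)$ in total, and nothing if $\ell_j=0$.
The only other possible term is $i=j$.
It occurs only if $\iota=1$, and it is at most $1/(\ell_j+1)$.
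This proves \eqref{eq:pack}.

Let $X_i\coloneqq Z_i(Y_i-1/2)$, $\tau_i\coloneqq\bbE[X_i\mid\cF_{t_i-1}]$ and $W_i\coloneqq X_i-\tau_i$.
By \eqref{eq:ibp},
\[
\tau_i=\frac1{k_i}\sum_{j\in S_i}\bbE[\partial_jy_i(D)\mid\cF_{t_i-1}],
\]
so $n(\hat\theta-\theta)=\sum_iW_i$.
By Assumption \ref{as:out}, $W_i$ has the dependence structure required in Lemma \ref{lem:holder}.

(i) We have $\bbE[W_i^2]\le\bbE[X_i^2]\le\bbE[Z_i^2]/4=1/(4pqk_i)$.
Lemma \ref{lem:holder}(a) then gives $\bbE[(\sum_iW_i)^2]\le\sum_ic_i/(4pq)$.

(ii) Write $\bbE_i$ for the expectation given $\cF_{t_i-1}$.
Under this conditioning, $Z_i$ is an average of $k_i$ independent centered variables, each with a range of length $1/(pq)$.
Hoeffding's lemma gives $\bbE_i[\cosh(uZ_i)]\le\exp\{u^2/(8p^2q^2k_i)\}$ for all real $u$.
By Jensen's inequality, the arithmetic--geometric mean inequality and $|X_i|\le|Z_i|/2$,
\[
\bbE_i[\exp(sW_i)]\le\bbE_i[\exp(sX_i)]\,\bbE_i[\exp(-sX_i)]\le\big(\bbE_i[\cosh(sX_i)]\big)^2\le\exp\Big(\frac{s^2}{16p^2q^2k_i}\Big).
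\]
For real $\lambda$, let $s_i\coloneqq\lambda/a_i$ and apply Lemma \ref{lem:holder}(b) to $H_i\coloneqq\exp\{s_iW_i-s_i^2/(16p^2q^2k_i)\}$.
Since $a_is_i^2/k_i=\lambda^2c_i$, we obtain
\[
\bbE\Big[\exp\Big(\lambda\sum_iW_i\Big)\Big]\le\exp\Big(\frac{\lambda^2\Lambda}{16p^2q^2}\Big).
\]
Markov's inequality with $\lambda=\pm8p^2q^2nx/\Lambda$ completes the proof.
\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:exist}}

\emph{Step 1: a common order.}
Fix $\delta>0$.
Let $w$ minimize \eqref{eq:logit}, and let $\ell_j^\delta\coloneqq\ell_j(w)$.
The entropy term lies between $-\delta\sum_i\log n_i$ and $0$ on $\cW$, so comparison with a minimizer in the definition of $L$ gives
\begin{equation}\label{eq:nearmin}
\sum_j(\ell_j^\delta)^2\le L+2\delta\sum_i\log n_i .
\end{equation}
Since $u\log u$ has derivative $-\infty$ at zero, $w_{ij}>0$ for all $j\in\cP_i$.
The first-order conditions are therefore
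\[
w_{ij}=\frac{\exp(-\ell_j^\delta/\delta)}{K_i}\quad(j\in\cP_i),\qquad K_i\coloneqq\sum_{l\in\cP_i}\exp(-\ell_l^\delta/\delta).
\]
Number the peers so that $\ell_1^\delta\ge\dots\ge\ell_N^\delta$.
Then, for every $i$, $w_{ij}$ is nondecreasing in $j\in\cP_i$.

\emph{Step 2: lotteries over cutoffs.}
For $t\in\cP_i$, let $k_{it}\coloneqq|\{j\in\cP_i:j\ge t\}|$, and let $u_{it}\in\mathbb R^N$ be the uniform probability vector on this set.
Let $w_{it}^-$ be the weight that $i$ puts on the element of $\cP_i$ preceding $t$, or zero if there is none.
Put $\nu^0_{it}\coloneqq k_{it}(w_{it}-w_{it}^-)\ge0$.
By telescoping, $\sum_t\nu^0_{it}u_{it}(j)=w_{ij}$ for all $j$, and hence $\sum_t\nu^0_{it}=1$.

For any array $\nu$, define the linear cost $C(\nu)\coloneqq\sum_{i,t}\nu_{it}\ell_t^\delta$.
The function $\phi_i(x)\coloneqq-\delta\log(K_ix)$ is decreasing, and $\phi_i(w_{it})=\ell_t^\delta$.
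Therefore,
\[
\sum_t\nu^0_{it}\ell_t^\delta=\sum_{j\in\cP_i}\ \sum_{t\in\cP_i,\,t\le j}(w_{it}-w_{it}^-)\phi_i(w_{it})\le\sum_{j\in\cP_i}\int_0^{w_{ij}}\phi_i(x)\,dx=\sum_{j\in\cP_i}w_{ij}(\ell_j^\delta+\delta).
\]
Summing over $i$ gives
\begin{equation}\label{eq:cost}
C(\nu^0)\le\sum_j(\ell_j^\delta)^2+\delta n .
\end{equation}

\emph{Step 3: rounding.}
We modify $\nu$, starting from $\nu^0$, while keeping each row $(\nu_{it})_t$ a probability vector.
The load of $j$ under $\nu$ is $\sum_{i,t}\nu_{it}u_{it}(j)$.
We also maintain a set of \emph{protected} peers, initially all of $\cJ$, whose loads remain equal to $\ell_j^\delta$.

Let $E$ be the set of pairs $(i,t)$ with $0<\nu_{it}<1$, and suppose that it is nonempty.
Let $f\coloneqq|E|$, and let $g$ be the number of units that appear in $E$.
The fractional entries of each such unit sum to one, so $f\ge2g$ and $f-g\ge1$.
Define
\[
x_j\coloneqq\sum_{(i,t)\in E}(1-\nu_{it})u_{it}(j),\qquad\text{so that}\qquad\sum_jx_j=f-g .
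\]
Permanently remove the protection of every peer with $x_j\le1$.
Each peer that is still protected has $x_j>1$, so there are fewer than $f-g$ of them.

Now consider perturbations $\eta$ supported on $E$ that preserve the $g$ row sums and the loads of the protected peers.
These are fewer than $f$ homogeneous linear equations in $f$ unknowns, so there is a solution $\eta\ne0$.
Changing its sign if necessary, we may assume $C(\eta)\le0$.
Move $\nu$ in the direction $\eta$ until an entry in $E$ first reaches 0 or 1.
This keeps the rows probability vectors, does not increase $C$, and strictly shrinks $E$.

Entries equal to 0 or 1 are never changed.
After at most $\sum_in_i$ repetitions, each row is therefore a point mass at some cutoff $t_i$.
Once a peer loses its protection, its load can rise by at most the value of $x_j$ at that moment, which is at most one.
The resulting ordered instrument thus has loads $\ell_j\le\ell_j^\delta+1$ for all $j$, and $\sum_i\ell_{t_i}^\delta\le C(\nu^0)$.

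\emph{Step 4: conclusion.}
For $j\ge t_i$, we have $\ell_j\le\ell_j^\delta+1\le\ell_{t_i}^\delta+1$.
Hence $c_i\le\ell_{t_i}^\delta+1+\iota$.
By \eqref{eq:nearmin} and \eqref{eq:cost},
\[
\Lambda\le L+(1+\iota)n+\delta\Big(n+2\sum_i\log n_i\Big).
\]
There are only finitely many ordered instruments, so letting $\delta\to0$ proves the theorem.
\qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:hall}}

Hall's theorem states that a finite family of sets has distinct representatives if every subfamily of $r$ sets has a union of size at least $r$.
Applying it with $m$ copies of each peer, we can assign each unit to one of its peers so that every load is at most $m$.
Hence $L\le mn$, and Theorems \ref{thm:ord} and \ref{thm:exist} give the result.
\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:minimax}}

The upper bound follows from Theorems \ref{thm:ord} and \ref{thm:exist} with $p=1/2$.
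If $N\le n$, then $L\ge n^2/N\ge n$, which gives the last claim.

For the lower bound, fix $(w,Q)$, a design and an estimator $\tilde\theta$.
We bound the worst-case risk from below by the average risk under a prior.
Let $\Gamma_j(0),\Gamma_j(1)$, $j\in\cJ$, be independent standard normal variables, independent of $D$.
With $\|w_i\|$ the Euclidean norm of the $i$th row of $w$, put
\[
U_i(d)\coloneqq\sum_jw_{ij}(2d_j-1),\qquad G_i(d)\coloneqq\sum_j\frac{w_{ij}}{\|w_i\|}\Gamma_j(d_j),\qquad y_i(d)\coloneqq\frac{1+\sgn U_i(d)\,\sgn G_i(d)}{2}.
\]
These outcomes satisfy Assumption \ref{as:out} and depend only on coordinates in $Q_i$.
By \eqref{eq:ibp} applied to $D^*$, the estimand is
\[
\theta=\frac1n\sum_i\bbE^*[2U_i(D^*)\,y_i(D^*)]=\frac1n\sum_i\bbE^*\big[|U_i(D^*)|\sgn G_i(D^*)\big].
\]
For fixed $d$, $G_i(d)$ is standard normal, so for $a\in\{0,1\}$,
\[
\bbE[\sgn G_i(d)\,\Gamma_j(a)]=\sqrt{2/\pi}\,\frac{w_{ij}}{\|w_i\|}\,\mathbf 1\{d_j=a\}.
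\]
The symmetry $d\mapsto\mathbf 1-d$ shows that $\bbE^*[|U_i(D^*)|\mathbf 1\{D_j^*=a\}]=\bbE^*|U_i(D^*)|/2$.
The sharp Khintchine inequality \citep{szarek1976} states that $\bbE^*|U_i(D^*)|\ge\|w_i\|/\sqrt2$.
Combining these facts,
\begin{equation}\label{eq:corr}
\bbE[\theta\,\Gamma_j(a)]\ge\frac{\ell_j(w)}{2\sqrt\pi\,n}\qquad\text{for }a=0,1.
\end{equation}

Let $\tilde\Gamma_j\coloneqq\Gamma_j(1-D_j)$.
These variables are independent standard normals.
They are independent of $D$ and $(\Gamma_j(D_j))_j$, which together determine the observed outcomes.
Hence $\bbE[\tilde\theta\,\tilde\Gamma_j]=0$, where we may assume that $\tilde\theta$ has a finite second moment.
Since $D$ is independent of $\theta$ and of the $\Gamma_j(a)$, \eqref{eq:corr} also holds with $\tilde\Gamma_j$ in place of $\Gamma_j(a)$.
By Bessel's inequality,
\[
\bbE[(\tilde\theta-\theta)^2]\ge\sum_j\big(\bbE[(\tilde\theta-\theta)\tilde\Gamma_j]\big)^2\ge\frac{\sum_j\ell_j(w)^2}{4\pi n^2}\ge\frac{L}{4\pi n^2}.
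\]
\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:cons}}

Let $w$ attain $L$, and let $\ell_{\max}$ be its largest load.
Let $B$ be the set of peers with this load, and let $s\coloneqq|B|$.
Since $L\le n\ell_{\max}$ and $s\ell_{\max}\le n$, we have $\ell_{\max}\ge en$ and $s\le1/e$.
A unit that puts positive weight on $B$ has $\cP_i\subseteq B$.
Otherwise, moving a small amount of its weight to a peer outside $B$ would reduce the sum of squared loads.
Thus, $\cI_B\coloneqq\{i:\cP_i\subseteq B\}$ has at least $s\ell_{\max}$ elements.

Given the design, choose $d^\circ\in\{0,1\}^B$ with $\Pr(D_B=d^\circ)\ge2^{-s}$.
Consider the two linear models
\[
y_i^\pm(d)\coloneqq\frac12\pm\frac{\mathbf 1\{i\in\cI_B\}}{2s}\sum_{j\in\cP_i}(d_j-d_j^\circ),
\]
where the second term is zero for $i\notin\cI_B$.
Both take values in $[0,1]$, and they produce the same data when $D_B=d^\circ$.
Their average slopes are $\pm|\cI_B|/(2sn)$, which is at least $e/2$ in absolute value.
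On the event $D_B=d^\circ$, any estimate misses one of the two by at least $e/2$.
One of the two error probabilities is therefore at least $2^{-s-1}\ge2^{-1-1/e}$.

This rules out uniform consistency along any subsequence on which $L/n^2$ stays away from zero.
Conversely, if $L/n^2\to0$, Theorems \ref{thm:ord} and \ref{thm:exist} give a uniformly consistent estimator, because $\theta=\bar\beta$ in the linear model.
\qed

\subsection{Proofs of results in Section \ref{sec:inf}}

\noindent\textbf{Proof of Proposition \ref{prop:adapt}}

We use $\cA_i$, $a_i$ and $\tau_i$ from the proof of Theorem \ref{thm:ord}.
Replacing $1/2$ by $\mu_i$ does not change $\tau_i$, because $\bbE[Z_i\mid\cF_{t_i-1}]=0$.
The first claim is then Lemma \ref{lem:holder}(a), together with $\bbE[(X_i-\tau_i)^2]\le\bbE[X_i^2]$.

For the second claim, let $s_i\coloneqq\lambda c_ik_i$.
Since $|X_i|\le1/\min(p,q)$, we have $|s_iX_i|\le\gamma$.
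The variables $H_i\coloneqq(1+s_iX_i)\exp(-s_i\tau_i)$ are positive, and
\[
\bbE[H_i\mid\cF_{t_i-1}]=(1+s_i\tau_i)\exp(-s_i\tau_i)\le1 .
\]
By Lemma \ref{lem:holder}(b) and Markov's inequality, $\sum_ia_i\log H_i\le\log(2/\alpha)$ with probability at least $1-\alpha/2$.
Using $\log(1+x)\ge x-x^2/\{2(1-\gamma)\}$ for $|x|\le\gamma$, we obtain
\[
\sum_ia_i\log H_i\ge\lambda n(\hat\theta_\mu-\theta)-\frac{\lambda^2\hat V}{2(1-\gamma)}.
\]
This bounds $\hat\theta_\mu-\theta$ from above.
The same argument with $-s_i$ in place of $s_i$ bounds it from below.
\qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:dep}}

With the outcome functions fixed, both $\hat\theta$ and $\theta$ are functions of $D$ that do not involve the actual design.
By Theorem \ref{thm:ord}(ii), the set of assignments for which the widened interval fails has probability at most $\alpha\exp(-\rho)$ under Assumption \ref{as:rct}.
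Its actual probability is thus at most $\alpha$.
Complete randomization is the Bernoulli design conditioned on $\sum_jD_j=pN$.
This event has probability at least $1/(N+1)$, because $pN$ is the mode of the binomial distribution.
\qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:seq}}

Let $T_j(a)$ be the value of $\sum_{i:\,t_i=j}(Y_i-1/2)$ when $D_j$ is set to $a$.
As $t_i$ is the last element of $\cP_i^+$, both $T_j(0)$ and $T_j(1)$ are $\cF_{j-1}$-measurable, and they are at most $m_j/2$ in absolute value.
The expression to be bounded is the sum over $j$ of
\[
(D_j-p_j)T_j(D_j)-p_j(1-p_j)\{T_j(1)-T_j(0)\}=(D_j-p_j)\{(1-p_j)T_j(1)+p_jT_j(0)\}.
\]
These terms are martingale differences, and the $j$th lies in an $\cF_{j-1}$-measurable interval of length at most $m_j/2$.
By the Azuma--Hoeffding inequality, their sum exceeds $x$ in absolute value with probability at most $2\exp(-8x^2/\sum_jm_j^2)$.
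\qed

\end{document}
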